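\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\fin}{f_{\mathrm{in}}}

\title{The cost of removing fine particles\\ in the controlled coagulation--fragmentation equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how few fine particles can be left at a fixed time by a scalar control that multiplies the coagulation rate. The kernel is comparable to $(1+x)^\mu(1+y)^\mu$, with $0<\mu<1$, and satisfies a monotonicity condition. Fragmentation is of power-law type, with rate exponent $\max\{0,2\mu-1\}<\lambda<1$. The initial datum has finite second moment and contains fine particles. We prove that every control $u$ leaves at least $c(1+\|u\|_{L^p})^{-\gamma_p}$ fine particles, with an explicit exponent $\gamma_p$. We construct controls that attain this bound up to a constant, or up to logarithms if $\lambda=\mu$. For $\lambda\ne\mu$ this gives the order of the optimal value in a control problem posed by Sartor, uniformly for small penalisation and large control bound. The best strategy changes at $\lambda=\mu$. Above this threshold an increasing ramp has the optimal order. Below it, monotone controls miss the optimal order by a power, and the number of peaks of any nearly optimal control grows at least like a negative power of the optimal value, which we identify. The lower bounds rest on a Harnack-type inequality whose constant does not depend on the control.
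\end{abstract}

\section{Introduction}

The coagulation--fragmentation equation governs the density $f(t,x)$ of particles of size $x>0$ in a population whose members merge in pairs and break up spontaneously. When the merging rate is multiplied by a control $u(t)\ge0$, it reads
\begin{equation}\label{eq:cf}
\partial_tf=u(t)\,\C f+\F f,\qquad f(0)=\fin,
\end{equation}
where
\begin{align*}
\C f(x)&=\frac12\int_0^xK(y,x-y)f(y)f(x-y)\,dy-f(x)\int_0^\infty K(x,y)f(y)\,dy,\\
\F f(x)&=-\alpha(x)f(x)+\int_x^\infty\alpha(y)b(x,y)f(y)\,dy.
\end{align*}
We refer to \cite{BLL} for the uncontrolled theory. Our model coefficients are
\begin{equation}\label{eq:model}
K(x,y)=K_0(1+x)^\mu(1+y)^\mu,\qquad \alpha(x)=\alpha_0x^\lambda,\qquad b(x,y)=\frac{2+\nu}{y}\Bigl(\frac xy\Bigr)^\nu\one_{(0,y)}(x).
\end{equation}

\subsection{Motivations}

Sartor \cite{Sartor} developed an optimal control theory for \eqref{eq:cf}, with the removal of fine aerosol particles as a leading application. For kernels bounded by the one in \eqref{eq:model}, with $0\le\mu<\lambda<1$, he proves existence and stability of optimal controls. For bounded kernels he also derives a minimum principle. His computations show that one scalar actuator can markedly reduce the number of fine particles, and that the computed controls act mostly near the final time.

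We ask how far this reduction can go. Faster coagulation removes fine particles, but it also depletes the larger particles that capture them, while fragmentation keeps producing new ones. The following heuristic shows that the competition has two outcomes. Under a large constant control the mass settles at sizes of order $s$, where the merging rate $us^{2\mu-1}$ equals the break-up rate $s^\lambda$. This bulk captures a fine particle at the rate $us^{\mu-1}=s^{\lambda-\mu}$. A stronger control thus makes the bulk a better collector if $\lambda>\mu$, and a worse one if $\lambda<\mu$. A general control, however, can keep the system far from any steady state, and a lower bound must allow for this.

\subsection{The optimal control problem}

Fix $T>0$ and $R>0$, and call a particle \emph{fine} if its size is at most $R$. A \emph{control} is any nonnegative $u\in L^\infty(0,T)$. We denote the corresponding solution by $f_u$ and set
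\[
\N(u)=\int_0^Rf_u(T,x)\,dx.
\]
For $0\le w\le1$ and $0\le u_{\min}\le1\le u_{\max}<\infty$, let $\U$ be the set of controls with values in $[u_{\min},u_{\max}]$. The problem of \cite{Sartor}, with the terminal cost of its test case, is
\begin{equation}\label{eq:ocp}\tag{OCP}
V=\inf_{u\in\U}J(u),\qquad J(u)=\frac w2\int_0^T(u(t)-1)^2\,dt+\N(u).
\end{equation}
Our results are expressed through the exponents
\begin{equation}\label{eq:gamma}
\gamma_p=
\begin{cases}
\dfrac{2+\nu-\mu}{1-\mu+(\lambda-\mu)(1-1/p)}&\text{if }\lambda\ge\mu,\\[3ex]
\dfrac{2+\nu-\lambda}{2+\nu-\lambda-(1+\nu)\lambda/\mu}&\text{if }\lambda\le\mu,
\end{cases}
\qquad 1\le p\le\infty.
\end{equation}
The two formulas agree at $\lambda=\mu$. The second is independent of $p$ and larger than $1$, and we abbreviate it to $\gamma$.

\subsection{Contributions and related work}

\subsubsection{Related work}

The closest work is \cite{Sartor}, which supplies the model and the cost but does not estimate the optimal value. We know of no earlier sharp bound on what a time-dependent coagulation rate can achieve in \eqref{eq:cf}.

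For constant rates, the steady-state scaling used in the heuristic above is classical \cite{FMD,SZT,VZ}. Lauren\c cot \cite{Laurencot} constructs stationary solutions for homogeneous coefficients and studies their behaviour at small sizes. For pure coagulation with non-gelling product kernels, the scaling theory of van Dongen and Ernst \cite{vDE} predicts that small clusters decay like $1/t$. This is the law we find for constant controls when $\lambda<\mu$.

Varying the rates of an aggregation process in time is not a new idea. It appears in cycled-shear flocculation \cite{Spicer}, in self-assembly \cite{FJ} and in protein amplification \cite{CGS}. Optimal control of crystallisation with external removal of fines is studied in \cite{Hofmann}. These works concern other models and objectives.

We borrow two techniques. Well-posedness is obtained from the moment method for strong fragmentation \cite{ELMP} and a weighted $L^1$ estimate in the manner of \cite{Stewart}. In Section~\ref{sec:weak} we bound the coagulation dissipation scale by scale and then sum, as in the gelation proofs of Escobedo, Mischler and Perthame \cite{EMP} and Fournier \cite{Fournier}.

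\subsubsection{Main contributions}

All results are proved under Assumptions H of Section~\ref{sec:assumptions}. These cover \eqref{eq:model} for $0<\mu<1$, $\max\{0,2\mu-1\}<\lambda<1$ and $-1<\nu\le0$, with initial data that have finite second moment and contain fine particles.

\begin{enumerate}
\item \textbf{A Harnack-type inequality.} For every control and at every time, the number of particles of size at most $x$, where $x\ge1$, is at most $Cx^{1+\nu}$ times the number of fine particles (Theorem~\ref{thm:harnack}).

\item \textbf{The sharp cost of removal.} For $\lambda\ne\mu$, $1\le p\le\infty$ and $E\ge2$,
\[
\inf_{\|u\|_{L^p}\le E}\N(u)\asymp E^{-\gamma_p}.
\]
For $\lambda=\mu$ the upper bound carries an extra power of $\log E$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

\item \textbf{The optimal value.} For $\lambda\ne\mu$ we have $V\asymp w^{\gamma_2/(2+\gamma_2)}+u_{\max}^{-\gamma_\infty}$ (Theorem~\ref{thm:value}).

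\item \textbf{A change of strategy at $\lambda=\mu$.} Let $V$ be small, and consider any control whose cost is within a fixed factor of $V$. If $\lambda>\mu$ and $u_{\max}$ is large enough in terms of $w>0$, it spends a fixed fraction of its energy in a short terminal layer. If $\lambda<\mu$, it has at least $cV^{-\lambda/(2+\nu-\lambda)}$ peaks, and this exponent is sharp (Theorem~\ref{thm:structure}).
\end{enumerate}

The hypothesis $\lambda>\mu$ is made in \cite{Sartor} to exclude gelation, for which $\lambda>2\mu-1$ is enough. It turns out to be the threshold for a different phenomenon. When $\lambda<\mu$ and $w=0$, coagulating at the maximal rate leaves a number of fine particles of order $u_{\max}^{-1}$, whereas a train of pulses achieves the order $u_{\max}^{-\gamma}$.

\section{The controlled coagulation--fragmentation equation}

This section fixes the framework and proves three estimates that are used for both the lower and the upper bounds.

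\subsection{Functional setting}

Let $X_{0,1}=L^1((0,\infty),(1+x)\,dx)$, with norm $\|\cdot\|_{0,1}$. We write $\langle\phi,f\rangle=\int_0^\infty\phi f\,dx$ and $M_k(f)=\langle x^k,f\rangle$, and $\|\cdot\|_p$ is the norm of $L^p(0,T)$. Throughout,
\[
\kappa(x)=(1+x)^\mu,\qquad \varrho=M_1(\fin),\qquad \sigma=\lambda-1-\nu,\qquad \delta=1+\lambda-2\mu.
\]
Unless stated otherwise, positive constants $c,C$ depend only on the coefficients, $\fin$, $R$ and $T$. In particular they do not depend on $u$, $w$, $u_{\min}$ or $u_{\max}$. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{The notion of solution and standing assumptions}\label{sec:assumptions}

\begin{mdframed}
\textbf{Assumptions H}
\begin{enumerate}[label=\textbf{(H\arabic*)}]
\item $K$ is measurable and symmetric, and $k_0\kappa(x)\kappa(y)\le K(x,y)\le K_0\kappa(x)\kappa(y)$ with $k_0>0$ and $0<\mu<1$.
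\item For each $y$, the function $x\mapsto K(x,y)-k_0\kappa(x)\kappa(y)$ is nondecreasing.
\item $\alpha$ and $b$ are as in \eqref{eq:model}, with $\alpha_0>0$, $\max\{0,2\mu-1\}<\lambda<1$ and $-1<\nu\le0$.
\item $\fin\ge0$, $\int_0^\infty(1+x)^2\fin\,dx<\infty$ and $\int_0^R\fin\,dx>0$.
\end{enumerate}
\end{mdframed}

These assumptions are in force from now on. They imply $\delta>0$ and $-1<\sigma<\lambda$.

\begin{definition}
A \emph{solution} of \eqref{eq:cf} is a nonnegative $f\in C([0,T],X_{0,1})$ with $\sup_tM_2(f(t))<\infty$ such that $f(t)=\fin+\int_0^t(u\,\C f+\F f)\,d\tau$ in $X_{0,1}$ for all $t\in[0,T]$.
\end{definition}

The integrand is bounded in $X_{0,1}$. Hence, if $|\phi(x)|\le C(1+x)$, the function $\langle\phi,f\rangle$ is absolutely continuous in time and
\begin{equation}\label{eq:weak}
\frac d{dt}\langle\phi,f\rangle=\frac u2\iint K(x,y)\,\Delta\phi(x,y)f(x)f(y)\,dx\,dy+\langle\F^*\phi,f\rangle,
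\end{equation}
where $\Delta\phi(x,y)=\phi(x+y)-\phi(x)-\phi(y)$ and
\[
\F^*\phi(y)=\alpha_0(2+\nu)y^\sigma\int_0^y\xi^\nu\phi(\xi)\,d\xi-\alpha_0y^\lambda\phi(y).
\]
If $\phi(y)=yg(y)$, this becomes
\begin{equation}\label{eq:tagged}
\F^*\phi(y)=\alpha_0(2+\nu)y^\sigma\int_0^y\xi^{1+\nu}\bigl(g(\xi)-g(y)\bigr)\,d\xi,
\end{equation}
and $\Delta\phi\le0$ whenever $g$ is nonincreasing.

\subsection{Well-posedness of the controlled equation}

The next result is standard. We include the proof because $u$ depends on time and our range of exponents is wider than in \cite{Sartor}.

\begin{proposition}\label{prop:wp}
For each control $u$ there is a unique solution $f_u$. It satisfies $M_1(f_u(t))=\varrho$ and $\|f_u(t)\|_{0,1}\le C$. The solutions $f^j$ with kernel $K\one_{\{x+y\le j\}}$ and datum $\fin\one_{(0,j]}$ converge to $f_u$ in $C([0,T],X_{0,1})$, uniformly for $u$ in bounded subsets of $L^\infty(0,T)$.
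\end{proposition}

\begin{proof}
Testing with $x$ gives conservation of mass. Testing with $1$ gives $M_0'\le CM_\lambda\le C(M_0+M_1)$, and hence the bound in $X_{0,1}$. The truncated problem is a locally Lipschitz, positivity-preserving differential equation in $L^1(0,j)$, and the same bound makes its solution global.

Let $C_u$ denote constants that may also depend on an upper bound for $\|u\|_\infty$. By H\"older's inequality and $2\mu<1+\lambda$, the moments of $f^j$ satisfy
\[
M_2'\le uK_0(M_1+M_{1+\mu})^2-\frac{\alpha_0}{3+\nu}M_{2+\lambda}\le C_u\bigl(1+M_{2+\lambda}^{2\mu/(1+\lambda)}\bigr)-\frac{\alpha_0}{3+\nu}M_{2+\lambda}\le C_u.
\]
For $j\le j'$ put $h=f^j-f^{j'}$ and $\phi=(1+x)\operatorname{sgn}h$. Then
\[
\Delta\phi(x,y)h(x)\le2(1+y)|h(x)|,\qquad \langle\phi,\F h\rangle\le\langle1+x,\F|h|\rangle\le C\|h\|_{0,1}.
\]
The two kernels differ only where $x+y>j$. By the bound on $M_2$, this region contributes at most $C_uj^{\mu-1}$. Therefore
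\[
\frac d{dt}\|h\|_{0,1}\le C_u\|h\|_{0,1}+C_uj^{\mu-1},
\]
and $(f^j)$ is a Cauchy sequence, with the stated uniformity. By interpolation it converges with every weight $(1+x)^k$, $k<2$, which suffices to pass to the limit in the equation. The same estimate without its last term proves uniqueness.
\end{proof}

\subsection{Estimates valid for every control}

For $f=f_u$ we use the following functions of time:
\begin{gather*}
m_k=\langle(1+y)^k,f\rangle,\qquad A=m_\mu,\qquad S=m_\sigma,\qquad \Gamma_x=u\int_0^\infty K(x,y)f(y)\,dy,\\
N_x=\int_0^xf\,dy,\qquad A_x=\int_0^x\kappa f\,dy,\qquad W_x=\int_0^xyf\,dy,\qquad P_x=\int_x^\infty y^\sigma f\,dy.
\end{gather*}
Fine particles are captured at a rate comparable to $uA$, and $S$ controls their production. The capture rate $\Gamma_x$ at size $x$ satisfies
\begin{equation}\label{eq:Gamma}
\Gamma_x\le K_0\kappa(x)\,uA,\qquad \Gamma_z-\Gamma_x\ge k_0\bigl(\kappa(z)-\kappa(x)\bigr)uA\quad(z\ge x).
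\end{equation}
We shall often use $W_x\le x^{1-\mu}A$. Splitting the integral at $1+y=L$ and using $m_1\le C$ also gives
\begin{equation}\label{eq:interp}
m_l\le L^{l-k}m_k+CL^{l-1}\qquad(k\le l\le1,\ L>0).
\end{equation}

\begin{lemma}[Balance inequalities]
For $x>0$ and almost every $t$,
\begin{gather}
-\Gamma_xN_x+\alpha_0x^{1+\nu}P_x\le N_x'\le-\tfrac{k_0}2\,uA\,A_x+C(1+x)^{1+\nu}S,\label{eq:N}\\
-\Gamma_xW_x\le W_x'-\alpha_0x^{2+\nu}P_x\le-\tfrac{k_0}2\,x\,u\,(A_x-A_{x/2})^2.\label{eq:W}
\end{gather}
For each fixed $k\ge0$ with $k\ne1+\nu$,
\begin{equation}\label{eq:negative}
m_{-k}'\le-\tfrac{k_0}2\,uA\,m_{\mu-k}+C\,m_{\max\{\lambda-k,\sigma\}},
\end{equation}
where $C$ may depend on $k$. For $k=1+\nu$ the last term is replaced by $C\langle(1+y)^\sigma(1+\log(1+y)),f\rangle$.
\end{lemma}

\begin{proof}
If $\phi\ge0$ is nonincreasing, then $\Delta\phi(x,y)\le-\frac12(\phi(x)+\phi(y))$. The coagulation term in \eqref{eq:weak} is then at most $-\frac{k_0}2uA\langle\kappa\phi,f\rangle$. For $\phi=(1+y)^{-k}$, combining this with $\F^*\phi(y)\le Cy^\sigma\int_0^y\xi^\nu(1+\xi)^{-k}d\xi$ gives \eqref{eq:negative} and its variant.

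For $\phi=\one_{(0,x]}$, the function $\F^*\phi(y)$ equals $\frac{\alpha_0}{1+\nu}y^\lambda$ if $y\le x$, and $\alpha_0\frac{2+\nu}{1+\nu}x^{1+\nu}y^\sigma$ if $y>x$. Both expressions are at most $C(1+x)^{1+\nu}(1+y)^\sigma$ in their ranges. For $\phi=y\one_{(0,x]}$ we have $\F^*\phi=\alpha_0x^{2+\nu}y^\sigma\one_{(x,\infty)}$. Moreover $\Delta\phi\le0$ everywhere and $\Delta\phi\le-x$ on $(x/2,x]^2$. This proves the upper bounds in \eqref{eq:N} and \eqref{eq:W}. For the lower bounds, discard the coagulation gain and use that $\Gamma_y\le\Gamma_x$ for $y\le x$.
\end{proof}

The second estimate says that keeping mass above size $s$ requires a control of order $s^\delta$.

\begin{lemma}[Tail estimate]\label{lem:tail}
For $s\ge2$ and $0\le t_0\le t\le T$,
\[
\varrho-W_s(t)\le Ce^{-cs^\lambda(t-t_0)}\bigl(\varrho-W_{s/2}(t_0)\bigr)+Cs^{2\mu-1}\int_{t_0}^te^{-cs^\lambda(t-\tau)}u(\tau)\,d\tau.
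\]
\end{lemma}

\begin{proof}
Put $z=s/2$, $g(y)=(1-(z/y)^\lambda)_+$ and $\phi(y)=yg(y)$. Since $g$ is nondecreasing, \eqref{eq:tagged} gives
\[
\F^*\phi(y)\le-cy^{1+\lambda}\bigl(g(y)-g(y/2)\bigr)\le-cz^\lambda\phi(y).
\]
For the last step, note that $g(y/2)=0$ if $y\le2z$, while $y^\lambda(g(y)-g(y/2))=(2^\lambda-1)z^\lambda$ if $y\ge2z$.

Next, $\phi(y)=y-\omega(y)$ with the increasing function $\omega(y)=\min\{y,z^\lambda y^{1-\lambda}\}$. For $x\le y$ it follows that $\Delta\phi(x,y)\le\omega(x)\one_{\{y>z/2\}}$. Let $y>z/2$. If $x\le z$, then $K\Delta\phi\le Cz^\mu xy^\mu\le Cz^{2\mu-1}xy$. If $z<x\le y$, then
\[
K\Delta\phi\le Cz^\lambda x^{\mu-\lambda}y^{\mu-1}\,xy\le Cz^\lambda x^{-\delta}\,xy\le Cz^{2\mu-1}xy.
\]
Thus $\langle\phi,f\rangle'\le-cs^\lambda\langle\phi,f\rangle+Cs^{2\mu-1}u$. We integrate this and use $(1-2^{-\lambda})(\varrho-W_s)\le\langle\phi,f\rangle\le\varrho-W_{s/2}$.
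\end{proof}

The third estimate says that mass needs a time of order $s^{-\lambda}$ to come down to size $s$, whatever the control does.

\begin{lemma}[Return estimate]\label{lem:return}
Let $1\le x\le s$ and $0\le t_0\le t\le T$, with $t-t_0\le s^{-\lambda}$. Then
\begin{align}
P_x(t)&\le C\bigl(x^{\sigma-1}W_x(t_0)+P_x(t_0)+s^{\sigma-1}\bigr),\label{eq:returnP}\\
S(t)&\le C\bigl(S(t_0)+s^{\sigma-1}\bigr).\label{eq:returnS}
\end{align}
\end{lemma}

\begin{proof}
Let $g(y)=\bigl(\min\{\max\{y,x\},s\}\bigr)^{\sigma-1}$ and $\phi(y)=yg(y)$. Since $g$ is nonincreasing, $\Delta\phi\le0$. By \eqref{eq:tagged}, $\F^*\phi=0$ on $(0,x]$. The function $g$ is constant beyond $s$, and $g(\xi)\le\xi^{\sigma-1}$ for $\xi\le s$. Hence, for $y>x$,
\[
\F^*\phi(y)\le Cy^\sigma\int_0^s\xi^{\lambda-1}d\xi\le Cs^\lambda y^\sigma\le Cs^\lambda\phi(y).
\]
Gr\"onwall's lemma gives $\langle\phi,f(t)\rangle\le C\langle\phi,f(t_0)\rangle$. Since $P_x\le\langle\phi,f\rangle\le x^{\sigma-1}W_x+P_x+\varrho s^{\sigma-1}$, this is \eqref{eq:returnP}.

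Now take $x=1$, and note that $S\asymp N_1+P_1$ and $W_1\le N_1$. Then $P_1\le C(S(t_0)+s^{\sigma-1})$ on $[t_0,t]$. The same bound follows for $N_1$, because $N_1'\le C(N_1+P_1)$ by \eqref{eq:N}.
\end{proof}

\section{Lower bounds}

We say that $u$ has \emph{at most $n$ peaks}, where $n\ge1$, if for every $v>0$ the set $\{u>v\}$ is, up to a null set, a union of at most $n$ intervals. The number of peaks of $u$ is the least such $n$, or $\infty$ if there is none. Monotone and unimodal controls have one peak. The main results of this section are the following.

\begin{mdframed}
\begin{theorem}[Harnack-type inequality]\label{thm:harnack}
Under Assumptions H, for every control $u$, every $t\in[0,T]$ and every $x\ge1$,
\[
\int_0^xf_u(t,y)\,dy\le Cx^{1+\nu}\int_0^Rf_u(t,y)\,dy.
\]
\end{theorem}
\end{mdframed}

\begin{mdframed}
\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumptions H hold.
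\begin{enumerate}[label=(\roman*)]
\item For every control $u$ and every $p\in[1,\infty]$, we have $\N(u)\ge c\,(1+\|u\|_p)^{-\gamma_p}$.
\item If $\lambda<\mu$ and $u$ has at most $n$ peaks, then $\N(u)\ge c\,n^{-(1+\nu)/\mu}(1+\|u\|_1)^{-1}$.
\end{enumerate}
\end{theorem}
\end{mdframed}

The proofs measure time by the exposure of a fine particle to capture,
\[
\Lambda(G)=\int_GuA\,dt\qquad(G\subset[0,T]\text{ measurable}).
\]
In Section~\ref{sec:harnack} we prove Theorem~\ref{thm:harnack} and use it to describe the last interval of unit exposure. We then show that $A$ is small during at least half of this exposure, which forces $u$ to be large. This is done in Section~\ref{sec:strong} for $\lambda\ge\mu$ and in Section~\ref{sec:weak} for $\lambda<\mu$.

\subsection{Proof of Theorem~\ref{thm:harnack}}\label{sec:harnack}

\textbf{Bounded sizes.} Fix $z\ge R$, and put $\zeta=3z/4$ and $D=N_{3z/2}-N_z$. A merger whose product has size at most $3z/2$ has a parent of size at most $\zeta$. A fragment larger than $z$ has a parent larger than $z$. Hence
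\[
D'\le-\Gamma_zD+\Gamma_\zeta N_\zeta+Cz^{1+\nu}P_z.
\]
By the lower bound in \eqref{eq:N}, the function $H=D-C_1N_\zeta-C_2N_z$ satisfies
\[
H'\le-\Gamma_zH+\bigl[\Gamma_\zeta-C_1(\Gamma_z-\Gamma_\zeta)\bigr]N_\zeta+(C-\alpha_0C_2)z^{1+\nu}P_z.
\]
By \eqref{eq:Gamma}, the bracket is nonpositive for a large $C_1$ that depends on $z$ but not on $u$. Since $N_z(0)>0$, a large $C_2$ makes both the last term and $H(0)$ nonpositive. Then $H\le0$ on $[0,T]$, so $N_{3z/2}\le(1+C_1+C_2)N_z$. Iterating, for each $L\ge R$ we obtain a constant $C_L$, independent of $u$, such that $N_L\le C_LN_R$.

\smallskip
\textbf{Large sizes.} Put $b_0=K_0\kappa(R)$ and $\widetilde N=e^tN_R$. Since $S\le C(N_R+P_R)$, the lower bound in \eqref{eq:N} yields
\begin{equation}\label{eq:Ntilde}
\widetilde N'\ge-b_0\,uA\,\widetilde N+cS.
\end{equation}
Fix $L\ge R$ with $k_0\kappa(L)\ge2(b_0+1)$, which is possible because $\mu>0$. Then $\frac{k_0}2A_x\ge(b_0+1)(N_x-N_L)$ for all $x$. The upper bound in \eqref{eq:N} and the first step give, for $x\ge1$,
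\[
N_x'\le-(b_0+1)\,uA\,N_x+C\,uA\,\widetilde N+Cx^{1+\nu}S.
\]
Consequently $H=N_x-C_3x^{1+\nu}\widetilde N$ satisfies
\[
H'\le-(b_0+1)\,uA\,H+(C-C_3x^{1+\nu})\,uA\,\widetilde N+(C-cC_3)x^{1+\nu}S.
\]
For a large $C_3$, independent of $x\ge1$ and of $u$, the last two terms and $H(0)$ are nonpositive. Hence $H\le0$ on $[0,T]$. \qed

\begin{lemma}[The last interval of unit exposure]\label{lem:last}
There is $\varepsilon_0\in(0,1)$ with the following property. If $\N(u)\le\varepsilon\le\varepsilon_0$, there is an interval $I=[t_0,T]\subset[0,T]$ such that
\begin{equation}\label{eq:last}
\Lambda(I)=1,\qquad\int_IS\,dt\le C\varepsilon,\qquad\int_IuA\,A_x\,dt\le C\varepsilon x^{1+\nu}\quad\text{for all }x\ge1.
\end{equation}
\end{lemma}

\begin{proof}
For any $t_0\in[0,T]$, integrating \eqref{eq:Ntilde} gives
\[
N_R(t_0)+c\int_{t_0}^TS\,dt\le e^{T+b_0\Lambda([t_0,T])}\,\varepsilon.
\]
Taking $t_0=0$ shows that $\Lambda([0,T])\ge1$ if $\varepsilon_0$ is small. We may therefore choose $t_0$ with $\Lambda([t_0,T])=1$, and then $N_R(t_0)+\int_IS\,dt\le C\varepsilon$. Theorem~\ref{thm:harnack} gives $N_x(t_0)\le C\varepsilon x^{1+\nu}$. It remains to integrate the upper bound in \eqref{eq:N} over $I$.
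\end{proof}

By \eqref{eq:Ntilde}, $\N(u)>0$ for every control. Theorem~\ref{thm:lower} is trivial when $\N(u)$ exceeds a fixed positive constant. In the rest of this section we thus assume that $\N(u)\le\varepsilon$ with $\varepsilon$ small, and $I$ is the interval just constructed.

\subsection{Proof of Theorem~\ref{thm:lower} for $\lambda\ge\mu$}\label{sec:strong}

Let $s=\varepsilon^{-1/(2+\nu-\mu)}$, so that $\varepsilon s^{1+\nu}=s^{\mu-1}$. Since $A\le A_s+Cs^{\mu-1}$, \eqref{eq:last} gives $\int_IuA^2\,dt\le Cs^{\mu-1}$. By Markov's inequality for the measure $\Lambda$, there is $C_0$ such that the set $I'=\{t\in I:A\le C_0s^{\mu-1}\}$ has $\Lambda(I')\ge\frac12$. Hence
\begin{equation}\label{eq:L1}
\int_{I'}u\,dt\ge cs^{1-\mu}.
\end{equation}

We next bound the length of $I'$. Let $\mathcal B_z=\{t\in[0,T]:W_z(t)\le\varrho/2\}$, and apply Lemma~\ref{lem:tail} at size $z$ from time $0$. For $z$ larger than a fixed constant, its first term is at most $\varrho/4$, so its second term is at least $\varrho/4$ on $\mathcal B_z$. Young's convolution inequality then gives
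\begin{equation}\label{eq:weaktype}
|\mathcal B_z|^{1/p}\le Cz^{-\delta}\|u\|_p\qquad\text{whenever }|\mathcal B_z|>0.
\end{equation}
Since $W_z\le z^{1-\mu}A$, we have $I'\subset\mathcal B_{\eta s}$ for a small fixed $\eta>0$. For $p=\infty$, \eqref{eq:weaktype} now says that $\|u\|_\infty\ge cs^\delta$. For $p<\infty$, we combine it with \eqref{eq:L1} and H\"older's inequality:
\[
cs^{1-\mu}\le\|u\|_p\,|I'|^{1-1/p}\le\|u\|_p\bigl(Cs^{-\delta}\|u\|_p\bigr)^{p-1}.
\]
In both cases $\|u\|_p\ge cs^{(1-\mu)/p+\delta(1-1/p)}=c\,\varepsilon^{-1/\gamma_p}$. Taking $\varepsilon=\N(u)$ proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:lower} for $\lambda<\mu$}\label{sec:weak}

Here the useful collectors have intermediate sizes, and we must limit how often a control can renew them. We decompose both the size variable and the range of $A$ dyadically. Put $D_0=A_1$ and $D_j=A_{2^j}-A_{2^{j-1}}$ for $j\ge1$, so that $A=\sum_jD_j$. For $a>0$ set
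\[
G_a=\{t\in I:a/2<A(t)\le a\},\qquad Q_j(a)=\frac1a\int_{G_a}uD_j^2\,dt.
\]

\begin{lemma}\label{lem:sum}
Suppose that, for some $X\ge1$,
\begin{equation}\label{eq:Qbound}
Q_j(a)\le C(2^j/X)^{\lambda-\mu}\qquad\text{whenever }2^j>X\text{ and }a\ge\varepsilon X^{1+\nu}.
\end{equation}
Then $\varepsilon X^{1+\nu}\|u\|_1\ge c$.
\end{lemma}

\begin{proof}
Let $a_i=2^i\varepsilon X^{1+\nu}$ for $i\ge0$. Since $D_j^2\le A\,A_{2^j}$, \eqref{eq:last} gives $Q_j(a_i)\le C2^{-i}(2^j/X)^{1+\nu}$ for all $j\ge0$. We use this bound when $2^j\le2^{i/2}X$, and \eqref{eq:Qbound} otherwise. By Minkowski's inequality and $0<1+\nu\le1$,
\[
\Lambda(G_{a_i})\le\frac2{a_i}\int_{G_{a_i}}uA^2\,dt\le2\Bigl(\sum_{j\ge0}Q_j(a_i)^{1/2}\Bigr)^2\le C\bigl(2^{-i/4}+2^{-i(\mu-\lambda)/4}\bigr)^2.
\]
The right-hand side is summable in $i$. Hence $\Lambda(I\cap\{A>a_{i_*}\})\le\frac12$ for an index $i_*$ independent of $u$, $\varepsilon$ and $X$. It follows that $\frac12\le\Lambda(I\cap\{A\le a_{i_*}\})\le a_{i_*}\|u\|_1$.
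\end{proof}

We verify \eqref{eq:Qbound} for two choices of $X$. In both, $x=2^j>X$, so that $j\ge1$, and $a\ge\varepsilon X^{1+\nu}$.

\smallskip
\textbf{Arbitrary controls.} Let $s\ge x$, and divide $[0,T]$ into at most $Cs^\lambda$ intervals of length at most $s^{-\lambda}$. Consider one that meets $G_a$. Let $t_1$ be the infimum of the intersection and $t_2$ the right endpoint of the interval. By continuity $A(t_1)\le a$. Hence $W_x(t_1)\le ax^{1-\mu}$ and, since $\sigma<\mu$, also $P_x(t_1)\le ax^{\sigma-\mu}$. By \eqref{eq:returnP},
\[
P_x\le C(ax^{\sigma-\mu}+s^{\sigma-1})\qquad\text{on }[t_1,t_2].
\]
Integrating the upper bound in \eqref{eq:W}, and using $x^{1+\nu+\sigma}=x^\lambda\le s^\lambda$, we find
\[
\int_{t_1}^{t_2}uD_j^2\,dt\le\frac CxW_x(t_1)+Cx^{1+\nu}\int_{t_1}^{t_2}P_x\,dt\le C\bigl(ax^{-\mu}+x^{1+\nu}s^{\sigma-1-\lambda}\bigr).
\]
Summing over the intervals gives
\[
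Q_j(a)\le C\bigl(s^\lambda x^{-\mu}+a^{-1}x^{1+\nu}s^{\sigma-1}\bigr).
\]
Now choose
\[
X=\varepsilon^{-\lambda/(\mu(1-\sigma))},\qquad s=X^{\mu/\lambda}\,\frac xX.
\]
Then $s\ge x$, $s^\lambda x^{-\mu}=(x/X)^{\lambda-\mu}$ and $s^{\sigma-1}=\varepsilon(x/X)^{\sigma-1}$. Therefore $Q_j(a)\le C(x/X)^{\lambda-\mu}+C(x/X)^{\lambda-1}$, which implies \eqref{eq:Qbound}. Since $1-\sigma=2+\nu-\lambda$, Lemma~\ref{lem:sum} yields
\[
\|u\|_1\ge c\,\varepsilon^{-1}X^{-1-\nu}=c\,\varepsilon^{-1/\gamma}.
\]
Taking $\varepsilon=\N(u)$ and using $\|u\|_1\le C\|u\|_p$ proves (i).

\smallskip
\textbf{Controls with at most $n$ peaks.} Let $\phi(y)=\min\{2y/x,1\}$, $\Phi=\langle\phi,f\rangle$ and $\widetilde A=A-A_{x/2}$. Then $D_j\le\widetilde A\le A$ and $0\le\Phi\le Cx^{-\mu}A$. We have $\Delta\phi\le0$ everywhere and $\Delta\phi=-1$ on $(x/2,\infty)^2$. Also $\F^*\phi=0$ on $(0,x/2]$, while $\F^*\phi(y)\le Cy^\lambda\le Cx^{\lambda-\mu}\kappa(y)$ for $y>x/2$. Thus
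\[
\Phi'\le-\tfrac{k_0}2u\widetilde A^2+Cx^{\lambda-\mu}\widetilde A.
\]
Put $v=x^{\lambda-\mu}/a$. On $G_a\cap\{u\le v\}$ we have $u\widetilde A^2\le ax^{\lambda-\mu}$. On $\{u>v\}$, Young's inequality gives
\[
\Phi'\le-\tfrac{k_0}4u\widetilde A^2+Cax^{\lambda-\mu}.
\]
Up to a null set, $\{u>v\}$ consists of at most $n$ disjoint intervals. On each one that meets $G_a$, we integrate from the infimum of the intersection, where $\Phi\le Cax^{-\mu}$. Adding all contributions,
\[
Q_j(a)\le C\bigl(nx^{-\mu}+x^{\lambda-\mu}\bigr).
\]
This implies \eqref{eq:Qbound} with $X=n^{1/\mu}$. Lemma~\ref{lem:sum} with $\varepsilon=\N(u)$ proves (ii). \qed

\section{Controls that attain the bounds}

We now show that the exponents $\gamma_p$ cannot be improved.

\begin{mdframed}
\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumptions H there is $\varepsilon_1\in(0,1)$ such that, for each $\varepsilon\in(0,\varepsilon_1]$, some control $u_\varepsilon\ge1$ satisfies $\N(u_\varepsilon)\le\varepsilon$ and the following, for all $p\in[1,\infty]$ at once.
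\begin{enumerate}[label=(\roman*)]
\item If $\lambda>\mu$, then $\|u_\varepsilon\|_p\le C\varepsilon^{-1/\gamma_p}$, and $u_\varepsilon$ is smooth and increasing.
\item If $\lambda<\mu$, then $\|u_\varepsilon\|_p\le C\varepsilon^{-1/\gamma}$, and $u_\varepsilon$ takes two values and has at most $C\varepsilon^{-\lambda/(2+\nu-\lambda)}$ peaks.
\item If $\lambda=\mu$, then $\|u_\varepsilon\|_p\le C\varepsilon^{-1/\gamma}|\log\varepsilon|^{C}$.
\end{enumerate}
\end{theorem}
\end{mdframed}

The control in (i) raises the typical size slowly enough for the number of fine particles to keep pace. In (ii) and (iii) the control alternates rests and pulses. During a rest the bulk breaks up and releases collectors of intermediate size. During the next pulse these collectors capture fine particles.

\subsection{The ramp: proof of Theorem~\ref{thm:upper}(i)}

Put $d=\lambda-\mu>0$ and $q=2+\nu-\mu$. For parameters $\eta_0,\eta,s_*>0$ define
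\[
s(t)=\bigl(s_*^{-d}+d\eta(T-t)\bigr)^{-1/d},\qquad u(t)=\eta_0\,s(t)^\delta.
\]
Then $s'=\eta s^{1+d}$ and $s(T)=s_*$.

\smallskip
\textbf{The capture rate.} Suppose that $s(0)\ge s_0\ge2$. Since $u$ increases, Lemma~\ref{lem:tail} gives
\[
\varrho-W_{s(t)}(t)\le C\bigl(\varrho-W_{s_0/2}(0)\bigr)+C\eta_0.
\]
We fix $\eta_0$ small and then $s_0$ large, so that the right-hand side is at most $\varrho/2$ and $\eta_0s_0^\delta\ge1$. Then $u\ge1$ and $A\ge\frac\varrho2s^{\mu-1}$, whence $uA\ge cs^d$. Until $\eta$ is chosen below, all constants are independent of $\eta$ and $s_*$.

\smallskip
\textbf{A Lyapunov functional.} Let $k=\max\{0,1+\nu-d\}$. Then $0\le k<1+\nu$ and $\mu-k\le\sigma<\lambda-k$. In \eqref{eq:negative} we bound $m_{\lambda-k}$ by \eqref{eq:interp}, taking for $L$ a small fixed multiple of $s$. This gives
\[
m_{-k}'\le-cs^dm_{\mu-k}+Cs^{\lambda-k-1}.
\]
In \eqref{eq:N} we bound $S$ by \eqref{eq:interp} with $L=s$, and obtain
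\[
N_R'\le-cs^dN_R+Cs^{d+k-1-\nu}m_{\mu-k}+Cs^{\sigma-1}.
\]
Set $Z=N_R+Bs^{k-1-\nu}m_{-k}$. The factor $s^{k-1-\nu}$ decreases in time, $m_{\mu-k}\ge m_{-k}$, and $\sigma-1=d-q$. For a large fixed $B$ we therefore have $Z'\le-c_1s^dZ+C_1s^{d-q}$, that is,
\[
(s^qZ)'\le s^d\bigl[C_1-(c_1-q\eta)\,s^qZ\bigr].
\]

\textbf{Conclusion.} Fix $\eta\le c_1/(2q)$ so small that $(2d\eta T)^{-1/d}\ge s_0$. For every $s_*\ge(d\eta T)^{-1/d}$ we then have $s_0\le s(0)\le(d\eta T)^{-1/d}$. Hence $s^qZ\le\max\{s(0)^qZ(0),2C_1/c_1\}\le C$, and $\N(u)\le Cs_*^{-q}$. Moreover,
\[
\|u\|_\infty=\eta_0s_*^\delta,\qquad\|u\|_1=\frac{\eta_0}\eta\int_{s(0)}^{s_*}s^{-\mu}\,ds\le Cs_*^{1-\mu}.
\]
By interpolation $\|u\|_p\le Cs_*^{q/\gamma_p}$. Taking $s_*=(C/\varepsilon)^{1/q}$ completes the proof. \qed

\subsection{The pulse train: proof of Theorem~\ref{thm:upper}(ii) and (iii)}

Let $\lambda\le\mu$, and put
\[
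r=\frac{2+\nu-\lambda}\lambda=\frac{1-\sigma}\lambda,\qquad\theta=2+\frac{1+\nu}\mu,\qquad\beta=\frac\theta{r+2}.
\]
Then $r+2-\theta=r/\gamma>0$, so $0<\beta<1$. For an integer $n\ge1$ define $t_i=T(i/n)^{1-\beta}$ for $0\le i\le n$, and $h_i=t_i-t_{i-1}$. By concavity,
\begin{equation}\label{eq:h}
(1-\beta)\,Tn^{\beta-1}i^{-\beta}\le h_i\le Tn^{\beta-1}i^{-\beta}\le T/i.
\end{equation}
Let $u=1$ on the first half of each cycle $[t_{i-1},t_i]$, and $u=U$ on the second half.

\begin{lemma}[Exposure in one cycle]\label{lem:cycle}
There is $C_0\ge1$ such that, if $B\ge1$ and $U=C_0B^\theta n^{r/\gamma}$, then
\[
\Lambda([t_{i-1},t_i])\ge B/i\qquad\text{for all integers }i\in[B,n].
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the second quarter of the cycle, and put $s=(L/h_i)^{1/\lambda}$ with $L\ge2T$. By \eqref{eq:h}, $s\ge(Li/T)^{1/\lambda}\ge2$. Since $u=1$ on the first half of the cycle, Lemma~\ref{lem:tail} started at $t_{i-1}$ gives
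\[
\varrho-W_s\le Ce^{-cL/4}+C(L/T)^{-\delta/\lambda}\qquad\text{on }\mathcal Q.
\]
We fix $L$ so large that this is at most $\varrho/2$. Put $x=(i/B)^{1/\mu}$. Then $1\le x\le s$, because $\lambda\le\mu$.

Suppose that $\Lambda([t_{i-1},t_i])<B/i=x^{-\mu}$. By \eqref{eq:Gamma}, the integral of $\Gamma_x$ over the cycle is at most $2K_0$. The lower bound in \eqref{eq:W} then shows that, for $t$ in the second half of the cycle,
\[
W_x(t)\ge c\max\Bigl\{\sup_{\mathcal Q}W_x,\ x^{2+\nu}\int_{\mathcal Q}P_x\,d\tau\Bigr\}.
\]
Either $W_x\ge\varrho/4$ somewhere in $\mathcal Q$, or $P_x\ge s^{\sigma-1}(W_s-W_x)\ge\frac\varrho4s^{\sigma-1}$ throughout $\mathcal Q$. Since $|\mathcal Q|=Ls^{-\lambda}/4$, both cases give $W_x(t)\ge c(x/s)^{2+\nu}$. Using $A\ge x^{\mu-1}W_x$, \eqref{eq:h} and $\beta(r+2)=\theta$, we arrive at
\[
1>x^\mu\Lambda([t_{i-1},t_i])\ge cUx^{1+\nu+2\mu}h_i^{r+2}\ge cU(i/B)^\theta\bigl(n^{\beta-1}i^{-\beta}\bigr)^{r+2}=cUB^{-\theta}n^{-r/\gamma}=cC_0.
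\]
The constant $c$ does not depend on $i$, $n$, $B$ or $U$. For large $C_0$ this is a contradiction.
\end{proof}

We take $U$ as in the lemma, with $B$ to be chosen. Put $\ell=1$ if $\lambda<\mu$, and $\ell=1+\log n$ if $\lambda=\mu$.

\smallskip
\textbf{A Lyapunov functional.} Let $Y=m_{\sigma-\mu}$, so that $cN_R\le Y\le S\le C$. We claim that
\begin{equation}\label{eq:Y}
Y'\le-\tfrac{k_0}2\,uA\,S+C\ell S+Cn^{-r}.
\end{equation}
If $\lambda<\mu$, this follows from \eqref{eq:negative} with $k=\mu-\sigma>1+\nu$. If $\lambda=\mu$, then $k=1+\nu$. In that case we use the logarithmic variant of \eqref{eq:negative}, together with
\[
\log(1+y)\le\frac{\log n}\lambda+\frac{n^{-r}(1+y)^{1-\sigma}}{1-\sigma}.
\]

\textbf{One cycle.} Let $i\ge\max\{B,T\}$, so that $h_i\le1$. Applying \eqref{eq:returnS} twice with $s=h_i^{-1/\lambda}$, we get
\[
cS(t_i)-h_i^r\le S(t)\le C\bigl(S(t_{i-1})+h_i^r\bigr)\qquad(t_{i-1}\le t\le t_i).
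\]
We integrate \eqref{eq:Y} over the cycle. By Lemma~\ref{lem:cycle}, $\int uAS\,dt\ge\frac Bi\min S$. By \eqref{eq:h}, $h_i\le T/i$ and $n^{-r}\le Ch_i^r$. Hence
\[
Y(t_i)+\frac{c_2B}iS(t_i)\le Y(t_{i-1})+\frac{C_2\ell}iS(t_{i-1})+\frac{C(B+\ell)}i\,h_i^r,
\]
with constants independent of $B$ and $n$. Now choose
\[
B=\ell\max\Bigl\{1,\frac{C_2+2r}{c_2}\Bigr\},\qquad i_0=\bigl\lceil\max\{B,T,C_2\ell\}\bigr\rceil,\qquad Z_i=Y(t_i)+\frac{C_2\ell}{i+1}S(t_i).
\]
Then $i_0\le C\ell$, so $i_0<n$ for large $n$, and $Z_i\le2S(t_i)$ for $i\ge i_0$. The previous inequality gives
\[
\Bigl(1+\frac ri\Bigr)Z_i\le Z_{i-1}+\frac{C\ell}i\,h_i^r\qquad(i_0<i\le n).
\]

\textbf{Conclusion.} Let $\pi_i=\prod_{j=1}^i(1+r/j)\asymp i^r$. Multiplying by $\pi_{i-1}$, summing, and using \eqref{eq:h}, we obtain
\[
n^rZ_n\le Ci_0^r+C\ell\,n^{-(1-\beta)r}\sum_{i=1}^ni^{(1-\beta)r-1}\le C\ell^{1+r}.
\]
Thus
\[
\N(u)\le C\ell^{1+r}n^{-r},\qquad1\le u\le C\ell^\theta n^{r/\gamma},
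\]
and $u$ has at most $n$ peaks. For (ii) take $n=\lceil C\varepsilon^{-1/r}\rceil$. For (iii) take $n=\lceil C\varepsilon^{-1/r}|\log\varepsilon|^{1+1/r}\rceil$. \qed

\begin{remark}[Constant controls]\label{rem:constant}
If $\lambda<\mu$ and $u\equiv U\ge1$, then $\N(u)\asymp1/U$. The lower bound is Theorem~\ref{thm:lower}(ii) with $n=1$. For the upper bound, \eqref{eq:negative} with $k=0$ and $m_0\le m_\lambda\le A$ gives
\[
m_0'\le-\tfrac{k_0}2UA^2+CA\le-\tfrac{k_0}4Um_0^2+C/U.
\]
So $y=Um_0$ satisfies $y'\le C-\frac{k_0}4y^2$, and $y(T)\le C$ whatever the value of $y(0)$.
\end{remark}

\section{The optimal value and the shape of optimal controls}

We return to \eqref{eq:ocp}. Given $M\ge1$, we call $u\in\U$ \emph{$M$-optimal} if $J(u)\le MV$. Every minimiser is $M$-optimal.

\begin{mdframed}
\begin{theorem}[Optimal value]\label{thm:value}
Let Assumptions H hold with $\lambda\ne\mu$. Uniformly in $0\le w\le1$ and $0\le u_{\min}\le1\le u_{\max}$,
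\[
V\asymp w^{\gamma_2/(2+\gamma_2)}+u_{\max}^{-\gamma_\infty}.
\]
\end{theorem}
\end{mdframed}

\begin{mdframed}
\begin{theorem}[Shape of nearly optimal controls]\label{thm:structure}
Let Assumptions H hold and fix $M\ge1$. There are constants $c,C,V_0>0$, which may also depend on $M$, such that the following holds whenever $V\le V_0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda>\mu$ and $u_{\max}^{-\gamma_\infty}\le w^{\gamma_2/(2+\gamma_2)}$. Then every $M$-optimal control satisfies
\[
\int_{T-h}^Tu^2\,dt\ge c\int_0^Tu^2\,dt,\qquad\text{where }h=CV^{(\lambda-\mu)/(2+\nu-\mu)}.
\]
\item Let $\lambda<\mu$. Then every $M$-optimal control has at least $cV^{-\lambda/(2+\nu-\lambda)}$ peaks. If $M$ exceeds a fixed constant, some $M$-optimal control has at most $CV^{-\lambda/(2+\nu-\lambda)}$ peaks.
\end{enumerate}
\end{theorem}
\end{mdframed}

\subsection{Proofs of Theorems~\ref{thm:value} and~\ref{thm:structure}}

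\begin{proof}[Proof of Theorem~\ref{thm:value}]
Denote the right-hand side by $v$, and let $u\in\U$. Theorem~\ref{thm:lower}(i) with $p=\infty$ gives $J(u)\ge cu_{\max}^{-\gamma_\infty}$. With $p=2$ and $E=\|u-1\|_2$ it gives
\[
J(u)\ge\tfrac w2E^2+c(1+E)^{-\gamma_2}\ge cw^{\gamma_2/(2+\gamma_2)}.
\]
For $w>0$, the last step follows by comparing $E$ with $w^{-1/(2+\gamma_2)}$. Thus $V\ge cv$.

Conversely, let $\varepsilon=Lv$, where the fixed constant $L\ge1$ is so large that the bound $C\varepsilon^{-1/\gamma_\infty}$ of Theorem~\ref{thm:upper} is at most $u_{\max}$. If $\varepsilon\le\varepsilon_1$, then $u_\varepsilon\in\U$ and $J(u_\varepsilon)\le Cw\varepsilon^{-2/\gamma_2}+\varepsilon\le Cv$. If $\varepsilon>\varepsilon_1$, the control $u\equiv1$ has cost at most $Cv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\textbf{Terminal layer.} Put $\varepsilon=MV$, so that $\N(u)\le\varepsilon$, and let $s$ and $I$ be as in Section~\ref{sec:strong}. By Theorem~\ref{thm:value} and the hypothesis, $w\ge cV^{1+2/\gamma_2}$. Hence
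\[
\|u\|_2^2\le C(1+V/w)\le CV^{-2/\gamma_2}\le Cs^{2+\lambda-3\mu}.
\]
By \eqref{eq:weaktype} with $p=2$, we get $|\mathcal B_s|\le Cs^{\mu-\lambda}$. Outside $\mathcal B_s$ we have $S\ge(1+s)^{\sigma-1}W_s\ge cs^{\sigma-1}$. So \eqref{eq:last} gives $|I\setminus\mathcal B_s|\le C\varepsilon s^{1-\sigma}=Cs^{\mu-\lambda}$. Therefore $|I|\le Cs^{\mu-\lambda}\le h$. By \eqref{eq:L1} and the Cauchy--Schwarz inequality,
\[
\int_Iu^2\,dt\ge\frac{cs^{2-2\mu}}{|I|}\ge cs^{2+\lambda-3\mu}\ge c\|u\|_2^2.
\]

\textbf{Number of peaks.} By Theorem~\ref{thm:value}, either $u_{\max}\le CV^{-1/\gamma}$ or $w\ge cV^{1+2/\gamma}$. In both cases an $M$-optimal control satisfies $1+\|u\|_1\le CV^{-1/\gamma}$. If it has $n<\infty$ peaks, Theorem~\ref{thm:lower}(ii) gives $MV\ge cn^{-(1+\nu)/\mu}V^{1/\gamma}$. The lower bound on $n$ follows from the identity
\[
1-\frac1\gamma=\frac{1+\nu}\mu\cdot\frac\lambda{2+\nu-\lambda}.
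\]
The control $u_\varepsilon$ used in the proof of Theorem~\ref{thm:value} proves the last assertion.
\end{proof}

\subsection{Two examples}

The test case of \cite{Sartor} has $(\mu,\lambda,\nu)=(\frac14,\frac12,0)$. Without the numerical cut-off of its kernel it satisfies Assumptions H, with $\gamma_2=2$ and $\gamma_\infty=\frac74$. Hence
\[
V\asymp w^{1/2}+u_{\max}^{-7/4}.
\]
For small $w>0$ and $u_{\max}\ge w^{-2/7}$, optimal controls spend a fixed fraction of their energy within a time $Cw^{1/14}$ of $T$. This agrees qualitatively with the computations reported there.

Now exchange the two exponents, so that $(\mu,\lambda,\nu)=(\frac12,\frac14,0)$, and take $w=0$. Then $V\asymp u_{\max}^{-7/5}$, while the best monotone control achieves only the order $u_{\max}^{-1}$. For large $u_{\max}$, coming within a fixed factor of $V$ requires at least $cu_{\max}^{1/5}$ peaks.

\begin{remark}[Bounded kernels]
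Let $\fin$ have bounded support, and fix $w$ and $\U$. By Proposition~\ref{prop:wp}, the costs associated with the kernels $K\one_{\{x+y\le j\}}$ converge to $J$ uniformly on $\U$. Since $V>0$, their minimisers are $2$-optimal for $J$ once $j$ is large, and Theorem~\ref{thm:structure} applies to them. These kernels are bounded, so they satisfy the hypotheses of \cite{Sartor} for every $\lambda\in(0,1)$. Optimal controls with arbitrarily many peaks therefore occur within the setting of the minimum principle proved there.
\end{remark}

\section{Conclusion and perspectives}

Under Assumptions H, a scalar control of the coagulation rate removes fine particles at a polynomial cost, with the exact exponent \eqref{eq:gamma} in every $L^p$ norm. An increasing control attains this exponent when $\lambda>\mu$. When $\lambda<\mu$, it can be attained only with a growing number of pulses. The following questions remain open.

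\begin{enumerate}[label=(\alph*)]
\item \textbf{The borderline case.} For $\lambda=\mu$ our bounds differ by a power of a logarithm. We do not know whether a logarithmic correction is present.
\item \textbf{Other kernels.} The proof of Theorem~\ref{thm:harnack} uses $\mu>0$ and the monotonicity condition (H2). It does not cover constant kernels, the Brownian kernel, or a cut-off kept fixed as the control grows.
\item \textbf{Other windows.} Our upper bounds apply to any window $[x_{\min},R]$, but the lower bounds are proved only for $x_{\min}=0$.
\end{enumerate}

\end{document}
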